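# Limit Laws in Empirical Risk Minimization: Domains of Attraction and Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider binary classification and ask when the minimizer of the empirical error over a VC class has an asymptotic distribution. Known theorems give sufficient conditions, typically involving a nonsingular Hessian of the risk. We give a necessary and sufficient condition, for rates slower than $1/n$. We assume that the best classifier in the class is identifiable, and that the nearly optimal classifiers satisfy an envelope or local covering condition. A limit law then exists if and only if the set of classifiers with excess risk at most $z$ has a regularly varying radius, of larger order than $z$, and a limiting shape as $z\downarrow0$. Every such limit is the minimizer of white noise plus a self-similar drift, and its law determines the drift.

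We then treat singular models. Let the class be subanalytic and contain the Bayes classifier. Let the distribution be compactly supported, be subanalytic up to positive continuous factors, and satisfy the margin condition with exponent $\alpha\in(0,\infty)$. We show that $n^{(1+\alpha)/(2+\alpha)}$ times the excess risk converges in distribution and in all moments. For a ReLU network of any fixed architecture, however overparameterized, the rate is $n^{-2/3}$ and the limit is strictly positive. Here the features have a continuous positive density on a cube, and the log odds are a network of that architecture which changes sign and has a null zero set.

**Keywords:** asymptotic distribution, classification, cube root asymptotics, domain of attraction, neural networks, regular variation

## 1. Introduction

The most direct way to learn a classifier is to minimize the number of errors on a training sample. This paper is about the asymptotic distribution of the result.

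Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a sample from the distribution $P$ of a feature $X\in\mathcal X$ and a label $Y\in\{-1,1\}$. For a classifier $h:\mathcal X\to\{-1,1\}$, write
$$L(h):=P(h(X)\ne Y),\qquad L_n(h):=P_n(h(X)\neq Y),$$
where $P_n$ is the empirical distribution. Fix a VC class $\mathcal H$. Let $h^*$ minimize $L$ over $\mathcal H$, and let $\hat h_n$ minimize $L_n$. With $F_0(x):=P(Y=1|X=x)$, the Bayes classifier is the sign of $2F_0-1$. It need not belong to $\mathcal H$ unless we say so.

Mohammadi and van de Geer (2005) studied how the behavior of $\hat h_n$ depends on $P$. For smooth parametric classes with a unique best parameter and a positive definite Hessian, they derived cube root limit laws from the theorem of Kim and Pollard (1990). For one threshold, they also obtained rates under a margin condition, and a Poisson limit when $F_0$ jumps. Their work leads to two questions. Which distributions and classes produce a limit law, and what form can it take? And is there a limit law for a general class with more parameters than it needs? In a neural network with redundant units, the best parameter is not unique and the Hessian, if it exists, is singular.

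The general theory of empirical risk minimization gives bounds rather than limits; see Tsybakov (2004), Massart and Nédélec (2006) and Koltchinskii (2006). The available cube root limit theorems assume that the localized problem converges. For instance, Berthet and Einmahl (2022) obtain set-valued limits for convex density level sets, assuming convergence of the magnified class. Mallick et al. (2023) enlarge the family of known limits in isotonic regression, and list the characterization of all limits there as an open problem. Converse theorems are classical for sample quantiles (Smirnov, 1952), where the criterion is convex. For singular models there is a theory of likelihood methods (Drton, 2009; Watanabe, 2009), and we follow Drton in obtaining tangent objects from tame geometry. Nguyen et al. (2026) use tame geometry to get rates for discontinuous losses, including the classification error of networks. We know of no earlier published converse, or singular limit theorem, for general classes of classifiers.

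In Section 2 we answer the first question for rates slower than $1/n$, assuming identifiability and a local complexity condition (Assumption A). The criterion needs no parametrization. For regular parametrizations, it identifies the domain of attraction of the Kim Pollard laws. In Section 3 we answer the second question for well-specified subanalytic problems under the margin condition, where Assumption A is automatic. Section 4 contains the longer proofs. We do not treat the Poisson regime of rate $1/n$, or problems with several essentially different best classifiers.

We write $G$ for the distribution of $X$, $g$ for its Lebesgue density when there is one, and $\rho(h,h'):=P(h(X)\ne h'(X))$. Constants $C$ may change from line to line. We make the usual measurability assumptions: $\mathcal H$ is permissible, and $\hat h_n$ is a random element of $(\mathcal H,\rho)$. Bounded subsets of Euclidean space converge in the Hausdorff distance, and limits are taken to be compact.

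## 2. Domains of Attraction

Put $A_h:=\{x:h(x)\neq h^*(x)\}$ and $\sigma:=Yh^*(X)$. The excess risk and its empirical version are
$$\mathcal E(h):=L(h)-L(h^*)=P(\sigma 1_{A_h}),\qquad \mathcal E_n(h):=L_n(h)-L_n(h^*)=P_n(\sigma 1_{A_h}).$$
Define the nearly optimal classifiers and their radius by
$$S(z):=\{h\in\mathcal H:\mathcal E(h)\le z\},\qquad \omega(z):=\sup_{h\in S(z)}\rho(h,h^*).$$

We first describe the argument informally. On $S(z)$, the noise in $\mathcal E_n$ has size $\sqrt{\omega(z)/n}$. It balances the mean at the level $z_n$ where $nz_n^2\approx\omega(z_n)$. On that scale the noise becomes white noise, whatever $F_0$ is, and the mean has limits along subsequences. We show that different limits of the mean give different laws for the minimizer. So if $\hat h_n$ has a limit law, the rescaled risk must converge, and this forces regular variation.

### 2.1 General Model Classes

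Let $w\ge\omega$ be a positive nondecreasing function, constant on $[1,\infty)$. Except in the proof of Theorem 5, we take $w=\omega$.

**Assumption A:** For some $C,\gamma>0$, one of the following holds.

(A1) For each $z\in(0,1]$, the sets $A_h$, $h\in S(z)$, lie in a common set of $G$-measure at most $Cw(z)$.

(A2) For all $z,\eta\in(0,1]$, we have $w(z)\ge z^{1-\gamma}/C$, and $S(z)$ is covered by $(C/\eta)^C$ balls of $\rho$-radius $\eta w(z)$.

Condition (A1) corresponds to the envelope condition of Kim and Pollard. Condition (A2) suits overparameterized classes, where a nearly optimal classifier can have a small spurious patch anywhere. The VC covering bound says that, for $s\le G(N)$, the traces $A_h\cap N$ are covered by $(CG(N)/s)^C$ balls of radius $s$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Hence (A1) implies the covering part of (A2), and both conditions need only be checked for small $z$.

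To define a limit law without parameters, we compare classifiers trained on independent samples. Let
$$\Gamma(h_1,\dots,h_k):=\big[G(A_{h_i}\cap A_{h_j})\big]_{i,j\le k}.$$
This Gram matrix carries the same information as the pairwise disagreement probabilities of $h^*,h_1,\dots,h_k$. The shape of the risk is recorded by the sets
$$\mathcal G(y):=\{\Gamma(h_1,\dots,h_k):\ h_i\in S(y_i),\ i\le k\},\qquad y\in(0,\infty)^k,\ k\ge1 .$$

The limits have the following form.

**Definition 1** *Let $\lambda$ be a $\sigma$-finite measure on a countably generated $\sigma$-field. Let $\mathfrak E$ be the Polish space of sets of finite measure, modulo null sets, with metric $\lambda(A\triangle B)$. Let $W$ be white noise, the centered Gaussian process with covariance $\lambda(A\cap B)$. A drift is a function $c:\mathfrak E\to[0,\infty]$ with $c(\emptyset)=0$ such that the sets $\{c\le y\}$, $y<\infty$, are compact, $W$ has a version continuous on each of them, and $\sup_{c\le y}|W|=o(y)$ a.s. as $y\to\infty$. We put*
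$$\mathcal M_c(y):=\big\{[\lambda(A_i\cap A_j)]_{i,j\le k}:\ c(A_i)\le y_i,\ i\le k\big\}.$$

By Lemma 7 below, $W+c$ has an a.s. unique minimizer, which we call $T$. Recall that $\omega$ is regularly varying with index $\beta$ if $\omega(sz)/\omega(z)\to s^\beta$ as $z\downarrow0$, for all $s>0$.

**Theorem 2** *Let $\mathcal H$ be a VC class with $\omega>0$ and $\omega(z)\to0$ as $z\downarrow0$. Let Assumption A hold with $w=\omega$. The following are equivalent.*

*(i) There are a sequence $\delta_n\to0$ with $n\delta_n\to\infty$ and a choice of $\hat h_n$ with the following property. For every $k$ and independent copies $\hat h_n^1,\dots,\hat h_n^k$, the matrix $\Gamma(\hat h_n^1,\dots,\hat h_n^k)/\delta_n$ converges in distribution, and for $k=1$ the limit is not a.s. zero.*

*(ii) As $z\downarrow0$, $\omega$ is regularly varying, $\omega(z)/z\to\infty$, and $\mathcal G(zy)/\omega(z)$ converges for every $k$ and $y\in(0,\infty)^k$.*

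*Suppose they hold. Let $\beta\in[0,1]$ be the index of $\omega$, choose $z_n\to0$ with $nz_n^2\sim\omega(z_n)$, and put $\delta_n=nz_n^2$. There is a drift $c$ with*
$$\mathcal M_c(y)=\lim_{z\downarrow0}\mathcal G(zy)/\omega(z),\qquad \mathcal M_c(sy)=s^\beta\mathcal M_c(y),\quad s>0,$$
*such that, for every choice of $\hat h_n$,*
$$\Big(\frac{\mathcal E(\hat h_n)}{z_n},\ \frac{\mathcal E_n(\hat h_n)}{z_n},\ \frac{\rho(\hat h_n,h^*)}{\delta_n}\Big)\to^{\mathcal L}\big(c(T),\ W(T)+c(T),\ \lambda(T)\big).\tag{1}$$
*The matrices in (i) converge to the Gram matrices of independent copies of $T$. All moments of the first coordinate in (1) converge. If $\beta>0$, then $c(T)$ is a.s. positive and has support $[0,\infty)$. Every sequence satisfying (i) is asymptotically a constant multiple of this $\delta_n$.*

The proof is in Section 4. The sequences $z_n$ and $\delta_n$ equal $n^{-1/(2-\beta)}$ and $n^{-\beta/(2-\beta)}$ up to slowly varying factors. Cube root asymptotics is the case $\beta=1/2$.

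### 2.2 Regular Parametrizations

Now let $\mathcal H=\{h_a:a\in\mathcal A\}$, with $\mathcal A$ a subset of $\mathbb R^r$ and $h^*=h_{a^*}$. Write $\hat h_n=h_{\hat a_n}$ and
$$K(z):=\{a-a^*:\ \mathcal E(h_a)\le z\}.$$

**Assumption B:** The sets $K(z)$ shrink to the origin as $z\downarrow0$, and $\omega>0$. The sets $A_{h_a}$ with $|a-a^*|\le s$ lie in a common set of $G$-measure $O(s)$. Finally, there is a norm of the form $\|t\|=\int|t^T\xi(u)|\,\nu(du)$, with $\nu$ a $\sigma$-finite Borel measure on a Euclidean space, such that
$$\rho(h_a,h_b)=\|a-b\|+o(|a-a^*|+|b-a^*|),\qquad a,b\to a^*.\tag{2}$$

Only the first sentence involves $F_0$. For thresholds, with $g$ continuous and positive, $\|t\|=\sum_kg(a_k^*)|t_k|$. For the smooth boundaries $v=k_a(u)$ of Mohammadi and van de Geer (2005), the natural choice is $\xi=k'_{a^*}$ and $\nu(du)=g(u,k_{a^*}(u))\,du$. By (2), $\omega(z)$ is asymptotically the radius of $K(z)$.

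Let $B$ be the centered Gaussian field on $\mathbb R^r$ with $B(0)=0$ and $\mathrm{Var}(B(t)-B(s))=\|t-s\|$.

**Theorem 3** *Let $\mathcal H$ be a VC class satisfying Assumption B. The following are equivalent.*

*(i) For some $\delta_n\to0$ with $n\delta_n\to\infty$ and some choice of $\hat a_n$, the vector $(\hat a_n-a^*)/\delta_n$ converges in distribution to a limit that is not a.s. zero.*

*(ii) As $z\downarrow0$, $\omega$ is regularly varying, $\omega(z)/z\to\infty$, and $K(z)/\omega(z)$ converges to a compact set $K$.*

*In that case $K$ is star-shaped about the origin. With $\beta$ and $\delta_n$ defined as in Theorem 2, every choice of $\hat a_n$ satisfies*
$$\frac{\hat a_n-a^*}{\delta_n}\to^{\mathcal L}\arg\min_t\,[B(t)+c(t)],\qquad c(t):=\inf\{y>0:\ t\in y^\beta K\}.$$
*The limit law determines $\beta$ and $K$.*

The drift is a positive definite quadratic form exactly when $\beta=1/2$ and $K$ is a centered ellipsoid. This is therefore the domain of attraction of the Kim Pollard laws.

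Other shapes give quite different limits. If $r=2$ and $\mathcal E(h_{a^*+t})=t_1^2t_2^2+|t|^6$ near zero, then $\beta=1/6$ and $K$ is a cross. The rate is $n^{-1/11}$, and the limit lives on the two axes.

There may also be no limit. Take one threshold, $X$ uniform on $[0,1]$, $a^*=1/2$, and
$$\mathcal E(h_{a^*+t})=t^2(2+\sin\log|t|)/10.$$
Then $F_0$ is Lipschitz and $|2F_0(x)-1|\asymp|x-a^*|$. However, $\omega(z)/\sqrt z$ is a nonconstant periodic function of $\log z$ near zero, so (ii) fails.

## 3. Singular Models

The last example oscillates on infinitely many scales. Models built from finitely many algebraic or analytic operations cannot do this.

### 3.1 Subanalytic Classes

By subanalytic we mean globally subanalytic, that is, definable in the real field with restricted analytic functions. A class $\{h_a\}$ on $\mathcal X\subset\mathbb R^d$ is subanalytic if $\{(a,x):h_a(x)=1\}$ and the parameter set are. Examples are decision trees of bounded size, polynomial threshold classifiers, and fixed networks with piecewise polynomial activations and unrestricted weights. Analytic activations are allowed if weights and features are bounded. We use three facts.

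(F1) A subanalytic class is VC (Laskowski, 1992).

(F2) If $f(a,x)$ is subanalytic and integrable in $x$ for every $a$, then $\int f(a,x)\,dx$ is a polynomial in subanalytic functions and their logarithms (Comte et al., 2000; Cluckers and Miller, 2011, Theorem 1.3). It is thus definable in the structure $\mathbb R_{\rm an,exp}$, which also contains the exponential function.

(F3) Definability in $\mathbb R_{\rm an,exp}$ is preserved by composition, differentiation, and suprema and infima over definable sets. The structure is o-minimal (van den Dries and Miller, 1994). Hence a definable function of $z>0$ is continuously differentiable and monotone near zero, and has a limit in $[-\infty,\infty]$ there (van den Dries, 1998).

**Theorem 4** *Let $\mathcal H$, $g$ and $F_0$ be subanalytic, and suppose that $\omega(z)/z\to\infty$ as $z\downarrow0$. Under the assumptions of Theorem 2, its conditions (i) and (ii) hold. Under Assumption B, conditions (i) and (ii) of Theorem 3 hold.*

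**Proof** By (F2), $\mathcal E$ and $\Gamma$ are definable functions of the parameters. Hence $\omega$ is definable, and $z\omega'(z)/\omega(z)$ has a limit $\beta\ge0$. Since $\omega(z)/z\to\infty$, we have $\beta\le1$. Integration shows that $\omega$ is regularly varying.

The sets $\mathcal G(zy)/\omega(z)$ are therefore uniformly bounded for small $z$. Their distance to any fixed matrix is definable in $z$, so it converges. Thus the sets converge. The same argument applies to $K(z)/\omega(z)$. ■

Theorem 4 allows misspecification and any degeneracy of the risk, but Assumption A or B has to be checked. In well-specified models, the margin condition of Tsybakov (2004) makes this unnecessary.

**Theorem 5** *Let $\mathcal X\subset\mathbb R^d$ be compact and subanalytic, and let $\mathcal H$ be a subanalytic class containing the Bayes classifier. Suppose that $g$ and $|2F_0-1|$ are each the product of a subanalytic function and a positive continuous function on $\mathcal X$. Suppose also that, for some $\alpha\in(0,\infty)$,*
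$$G(|2F_0-1|\le t)\le Ct^\alpha,\qquad t>0 .\tag{3}$$
*Then*
$$n^{\frac{1+\alpha}{2+\alpha}}\big(\mathcal E(\hat h_n),\ \mathcal E_n(\hat h_n)\big)$$
*converges in distribution to a limit that does not depend on the choice of $\hat h_n$, and all moments of the first coordinate converge. If $\omega(z)=o(z^{\alpha/(1+\alpha)})$, the limit is zero. Otherwise all the conclusions of Theorem 2 hold with $\beta=\alpha/(1+\alpha)$, and the first coordinate of the limit is a.s. positive with support $[0,\infty)$.*

The proof is in Section 4. Nothing is assumed about the set of parameters that represent the Bayes classifier. The decision boundary may have corners and crossings.

### 3.2 Overparameterized Networks

Fix a feedforward ReLU architecture with a free output bias. Let $f_a$ be the function computed with weights $a\in\mathbb R^r$, and let $h_a=2\cdot1\{f_a>0\}-1$.

**Corollary 6** *Let $X$ have a continuous positive density on $[0,1]^d$. Let $F_0=1/(1+e^{-f^*})$, where $f^*=f_{a^*}$ takes both signs on the cube and vanishes only on a null set. Then there is an a.s. positive random variable $Z$, with support $[0,\infty)$ and finite moments, such that for every choice of $\hat h_n$*
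$$n^{2/3}[L(\hat h_n)-L(h^*)]\to^{\mathcal L}Z,\qquad \mathbb EL(\hat h_n)-L(h^*)\sim n^{-2/3}\,\mathbb EZ .$$

**Proof** The class is semialgebraic and contains the Bayes classifier. The function $|2F_0-1|=|\tanh(f^*/2)|$ is $|f^*|$ times a positive continuous function. Since $f^*$ has finitely many affine pieces, none identically zero, (3) holds with $\alpha=1$.

Lowering the output bias by a small $t>0$ gives a classifier with $A_h=\{0<f^*\le t\}$ and $\mathcal E(h)\le Ct^2$. Choose two closed balls of equal radius in the cube, with $f^*<0$ on one and $f^*>0$ on the other. As $f^*$ is Lipschitz, each segment joining corresponding points of the balls meets $A_h$ in length at least $t/C$. By Fubini's theorem, $G(A_h)\ge t/C$. Hence $\omega(z)\ge\sqrt z/C$ for small $z$, and Theorem 5 applies. ■

The architecture may be arbitrarily deeper and wider than $f^*$ requires. We do not obtain the law of $Z$ in closed form.

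## 4. Proofs of Theorems 2, 3 and 5

We first study the limit problem, then the limits along subsequences, and then combine the two.

### 4.1 The Law of the Minimizer Determines the Drift

Part (a) of the next lemma is a variant of Lemma 2.6 of Kim and Pollard (1990). For finitely many alternatives, part (c) is the inversion of choice probabilities of Hotz and Miller (1993). The first step in its proof is the monotonicity argument familiar from optimal transport.

**Lemma 7** *Let $c$ be a drift.*

*(a) $W+c$ has an a.s. unique minimizer $T$.*

*(b) If $c(A)<\infty$, then $(A,c(A))$ lies in the support of $(T,c(T))$.*

*(c) If $\tilde c$ is a drift on the same space whose minimizer $\tilde T$ has the law of $T$, then $\tilde c=c$.*

**Proof** By Definition 1, the sublevel sets of $W+c$ are a.s. compact, and each lies in a sublevel set of $c$. For $\varphi\in L^1(\lambda)\cap L^2(\lambda)$, put
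$$m(s):=\min_E\Big[W(E)+c(E)+s\int_E\varphi\,d\lambda\Big].$$
This function is concave and Lipschitz, and $\int_E\varphi$ is a supergradient at $s$ for every minimizer $E$. By the Cameron–Martin theorem, the shifted noise $W(E)+s\int_E\varphi$ has a law equivalent to that of $W$.

By Fubini's theorem, $m$ is a.s. differentiable at some fixed $s$. By equivalence, the same holds at every fixed $s$, including zero. So all minimizers of $W+c$ share the value of $\int_E\varphi$. A countable separating family of functions $\varphi$ now gives (a). Write $T_s$ for the minimizer at $s$. Its law is equivalent to that of $T$.

Fix $A\in\mathfrak E$ and a strictly positive $\psi\in L^1\cap L^2$, and take $\varphi=\psi(1-2\cdot1_A)$. We claim that, as $s\to\infty$,
$$m(s)+s\int_A\psi=\min_E\Big[W(E)+c(E)+s\int_{A\triangle E}\psi\Big]\ \uparrow\ W(A)+c(A),\tag{4}$$
where the limit is $+\infty$ if $c(A)=\infty$. The minimum increases with $s$ and is at most $W(A)+c(A)$. Suppose it stays below a finite $b$. Then $T_1,T_2,\dots$ lie in the compact set $\{W+c\le b\}$, and $\int_{A\triangle T_s}\psi\to0$. Hence $T_s\to A$ and $W(A)+c(A)\le b$. This proves (4).

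If $c(A)<\infty$, the same argument gives $(W+c)(T_s)\to(W+c)(A)$. By continuity of $W$, we get $(T_s,c(T_s))\to(A,c(A))$. Equivalence of laws gives (b).

For (c), construct $T$ and $\tilde T$ from the same noise. The two continuous versions of $W$ a.s. agree where both drifts are finite, and both minimizers a.s. lie there. We have
$$(W+c)(T)\le(W+c)(\tilde T),\qquad (W+\tilde c)(\tilde T)\le(W+\tilde c)(T).$$
Adding gives $(c-\tilde c)(T)\le(c-\tilde c)(\tilde T)$. The two sides have the same law, so they are a.s. equal. Both inequalities are then equalities, and $T=\tilde T$ a.s. by (a).

By equivalence, $T_s=\tilde T_s$ a.s. for each $s$. So, a.s., the Lipschitz functions $m$ and $\tilde m$ have the same derivative almost everywhere, and $m-\tilde m$ is constant. Now (4) yields
$$c(A)=\tilde c(A)+m(0)-\tilde m(0)\quad\text{a.s.}$$
The last difference does not depend on $A$. Taking $A=\emptyset$ shows that it vanishes. ■

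Call two drifts, possibly on different spaces, *isomorphic* if there is a bijection $J:\{c<\infty\}\to\{\tilde c<\infty\}$ that preserves measures of pairwise intersections and has $\tilde c\circ J=c$. Isomorphic drifts give the same limit laws in Theorem 2. The next proof uses two reconstruction arguments for metric spaces from Gromov (1999).

**Lemma 8** *Each of the following implies that the drifts $c$ and $\tilde c$ are isomorphic.*

*(a) $\mathcal M_c(y)=\mathcal M_{\tilde c}(y)$ for all $k$ and $y$.*

*(b) The Gram arrays of i.i.d. copies of $T$ and of $\tilde T$ have the same law.*

**Proof** (a) Let $(A_j,c(A_j))$, $j\ge1$, be dense in the graph of $c$ over $\{c<\infty\}$. For each $k$ there are sets $\tilde A_{k,j}$, $j\le k$, with the Gram matrix of $A_1,\dots,A_k$ and with $\tilde c(\tilde A_{k,j})\le c(A_j)+1/k$. By compactness and a diagonal argument, they converge along a subsequence of $k$ to sets $JA_j$. The map $J$ preserves measures of intersections, so it is an isometry. It extends to $\{c<\infty\}$, and $\tilde c\circ J\le c$ by lower semicontinuity.

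Construct $\tilde J$ in the other direction. An isometry of a compact metric space into itself is onto. Applying this to $J\circ\tilde J$ on $\{\tilde c\le y\}$ shows that $J$ maps $\{c\le y\}$ onto $\{\tilde c\le y\}$, for every $y$.

(b) Let $\mu,\tilde\mu$ be the laws of $T,\tilde T$. Couple the two i.i.d. sequences so that their Gram arrays coincide. Fix an outcome where the sequences lie in the supports and their empirical measures converge to $\mu$ and $\tilde\mu$. Matching the sequences term by term extends to an isometry $J$ between the supports. It preserves measures of intersections and carries $\mu$ to $\tilde\mu$.

By Lemma 7(b), the support of $\tilde\mu$ contains $\{\tilde c<\infty\}$. So $\tilde c\circ J$, set to $\infty$ off the support of $\mu$, is a drift whose minimizer has law $\mu$. By Lemma 7(c), it equals $c$. ■

### 4.2 Limits along Subsequences

In this subsection Assumption A holds for a given $w$. Put $\Delta_n:=\mathcal E_n-\mathcal E$.

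**Lemma 9** *If $z\ge1/n$, $D\ge\max(w(z),1/n)$ and $0<\eta\le1$, then*
$$\mathbb E\sup\big\{|\Delta_n(h)-\Delta_n(h')|:\ h,h'\in S(z),\ \rho(h,h')\le\eta D\big\}\le C\sqrt{\frac Dn}\Big(\eta+\frac1{nD}\Big)^{1/4}.$$

**Proof** Consider a family of functions $f=\sigma(1_{A_h}-1_{A_{h'}})$ with $Pf^2\le s$. We use the bound
$$\mathbb E\sup_f|(P_n-P)f|\le C\big(\sqrt{s\ell/n}+\ell/n\big).\tag{5}$$
For $N$ functions, it holds with $\ell=\log(2N)$, by Bernstein's inequality. If the functions vanish off a set of probability at most $q$, where $q\ge s$, it holds with $\ell=\log(eq/s)$, because $\mathcal H$ is VC (Chernozhukov et al., 2014, Corollary 5.1).

We may assume $\eta\ge1/(nD)$. Under (A1), take $s=\eta D$ and $q=CD$. This gives the bound $C\sqrt{\eta D/n}\,\log(e/\eta)$, which suffices.

Under (A2), chain along nets of $S(z)$ with radii $2^{-k}\eta D$, $k=0,\dots,m$. Stop at the first radius not exceeding $1/n$, so that $m\le C\log(enD)$. The $k$th net has at most $(C2^k/\eta)^C$ points. Apply the first form of (5) to the pairs at distance at most $3\eta D$ in the coarsest net, and to the links between consecutive nets. Apply the second form, with $s=1/n$ and $q=1$, to the remainders. The total is at most
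$$C\sqrt{\eta D\log(e/\eta)/n}+C\log^2(enD)/n+C\log(en)/n.$$
Since $nD\ge nw(1/n)\ge n^\gamma/C$, the last two terms are at most $C\sqrt{D/n}\,(nD)^{-1/4}$. ■

Given $\delta_n$, we always put $z_n:=\sqrt{\delta_n/n}$. Call $\delta_n$ *admissible* if $\delta_n\to0$, $n\delta_n\to\infty$, and, for some $\tau\in(0,1]$ and all large $n$,
$$w(yz_n)\le Cy^{2-\tau}\delta_n,\qquad y\ge1.\tag{6}$$
A *chart* along a subsequence consists of a space $\mathfrak E$, a function $c:\mathfrak E\to[0,\infty]$ with $c(\emptyset)=0$ and compact sublevel sets, and maps $\iota_n:\mathcal H\to\mathfrak E$ with the following properties.

(C1) For each $y>0$, $\lambda(\iota_nh\cap\iota_nh')-G(A_h\cap A_{h'})/\delta_n\to0$ uniformly in $h,h'\in S(yz_n)$.

(C2) For each $y>0$, the distance from $\iota_nh$ to $\{c\le y\}$ tends to zero uniformly in $h\in S(yz_n)$.

(C3) If $c(A)<\infty$, there are $h_n$ with $\iota_nh_n\to A$ and $\limsup\mathcal E(h_n)/z_n\le c(A)$.

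These properties imply that, for $y\in(0,\infty)^k$ and $0<s<1$,
$$\mathcal M_c(sy)\subset\liminf_n\frac{\mathcal G(z_ny)}{\delta_n}\subset\limsup_n\frac{\mathcal G(z_ny)}{\delta_n}\subset\mathcal M_c(y).\tag{7}$$
Here the lower and upper limits are the sets of limits and of cluster points of sequences drawn from the sets.

**Lemma 10** *If $\delta_n$ is admissible, every subsequence has a further subsequence with a chart.*

**Proof** By Assumption A and (6), $S(yz_n)$ contains an $\eta\delta_n$-net whose size depends only on $y$ and $\eta$, with repetitions allowed. List these nets, over all rational $y,\eta>0$, as $h_{n,1},h_{n,2},\dots$, in an order independent of $n$. Let $y_j$ be the level of the net that contains index $j$.

For each $k$, consider the atoms generated by $A_{h_{n,1}},\dots,A_{h_{n,k}}$ inside their union. Pass to a subsequence along which the mass of every such atom, divided by $\delta_n$, converges. By Kolmogorov's theorem, the limits define a $\sigma$-finite measure $\lambda$ on the nonzero binary sequences. (Apply the theorem separately for each position of the first 1.) Let $A_j$ be the set where coordinate $j$ equals 1, and put
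$$c(A):=\lim_{\eta\downarrow0}\,\inf\{y_j:\ \lambda(A\triangle A_j)<\eta\}.$$
This function is lower semicontinuous. The net property passes to the limit, so $\{A_j:y_j\le y\}$ is totally bounded and the sublevel sets of $c$ are compact. Since $h^*$ belongs to every $S(z)$, we have $c(\emptyset)=0$.

Let $k_n\to\infty$ so slowly that the entries of $\Gamma(h_{n,1},\dots,h_{n,k_n})/\delta_n$ are uniformly within $o(1)$ of their limits. Put $\iota_nh:=A_j$, where $j\le k_n$ is the first minimizer of
$$\rho(h,h_{n,j})/\delta_n+(y_j-\mathcal E(h)/z_n)_+ .$$
The minimum tends to zero uniformly on $S(yz_n)$, as one sees from finitely many nets at the levels $\eta,2\eta,\dots$. This gives (C1). It also gives $c(\iota_nh)\le y+o(1)$ on $S(yz_n)$, and (C2) follows by compactness. Finally $\iota_nh_{n,j}\to A_j$ for each $j$, and a diagonal argument gives (C3). ■

**Proposition 11** *Let $\delta_n$ be admissible. For every choice of $\hat h_n$, all moments of $\mathcal E(\hat h_n)/z_n$ are bounded. Along a subsequence with a chart, $c$ is a drift and*
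$$\big(\iota_n\hat h_n,\ \mathcal E(\hat h_n)/z_n,\ \mathcal E_n(\hat h_n)/z_n\big)\to^{\mathcal L}\big(T,\ c(T),\ W(T)+c(T)\big).$$

**Proof** Put $W_n:=\Delta_n/z_n$. For $y\ge1$, Lemma 9 and (6) give
$$\mathbb E\sup_{S(yz_n)}|W_n|\le Cy^{1-\tau/2},\qquad \limsup_n\mathbb E\sup_{\substack{h,h'\in S(yz_n)\\ \rho(h,h')\le\eta\delta_n}}|W_n(h)-W_n(h')|\le C_y\eta^{1/4}.\tag{8}$$
The summands of $W_n$ are bounded by $2/(nz_n)\to0$. By the Hoffmann-Jørgensen inequality (van der Vaart and Wellner, 1996, Proposition A.1.6), the first bound therefore also holds in every $L^p$ norm.

If $2^{j-1}z_n<\mathcal E(\hat h_n)\le2^jz_n$, then $\sup_{S(2^jz_n)}|W_n|\ge2^{j-1}$, because $\mathcal E_n(\hat h_n)\le0$. This has probability at most $C_p2^{-j\tau p/2}$, for every $p$. The moment bounds follow.

Let $(A_j,c(A_j))$ be dense in the graph of $c$ over $\{c<\infty\}$, and let $h_{n,j}$ approximate $A_j$ as in (C3). By (C1), the covariance of $W_n(h_{n,i})$ and $W_n(h_{n,j})$ tends to $\lambda(A_i\cap A_j)$; the product of the means contributes only $O(1/n)$. Lindeberg's theorem gives $(W_n(h_{n,j}))_j\to^{\mathcal L}(W(A_j))_j$. By Fatou's lemma, both bounds in (8) pass to $W$ on $\{A_j:c(A_j)<y\}$. Thus $W$ has a version uniformly continuous on each $\{c<y\}$. The Borel–Cantelli lemma along dyadic $y$ gives $\sup_{c\le y}|W|=o(y)$. So $c$ is a drift.

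By (C2), (8) and the moment bounds, the sequence
$$\big(\iota_n\hat h_n,\ \mathcal E(\hat h_n)/z_n,\ W_n(\hat h_n),\ (W_n(h_{n,j}))_j\big)$$
is asymptotically tight. Let $(U,e,v,(W(A_j))_j)$ be a weak limit point. By (C2), $c(U)\le e$ a.s.

Consider the event that $e<y$ and that some $j\le J$ satisfies $c(A_j)<y$, $\lambda(U\triangle A_j)<\eta$ and $|v-W(A_j)|>\varepsilon$. It is open, so by (C1), (8) and the portmanteau theorem its probability is at most $C_y\eta^{1/4}/\varepsilon$. Letting $J\to\infty$ and then $\eta\downarrow0$ shows that $v=W(U)$ a.s.

The inequalities $\mathcal E_n(\hat h_n)\le\mathcal E_n(h_{n,j})$ now give
$$W(U)+e\le\inf_j(W+c)(A_j)=\min(W+c)\le W(U)+c(U).$$
Hence $e=c(U)$ and $U=T$. ■

### 4.3 Completion of the Proofs

**Proof of Theorem 2** *(ii) implies (i) and the limit statements.* Since $\omega$ is monotone and $\omega(z)/z\to\infty$, we have $0\le\beta\le1$. The function $z^2/\omega(z)$ is regularly varying with positive index, so $z_n$ exists (Bingham et al., 1987, Theorem 1.5.12). We have $\delta_n\sim\omega(z_n)\to0$ and $n\delta_n\sim(\omega(z_n)/z_n)^2\to\infty$. Potter's bound (ibid., Theorem 1.5.6) gives (6) with $\tau=1/2$. So $\delta_n$ is admissible.

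Let $\mathcal M(y)$ be the limit in (ii). Regular variation gives $\mathcal M(sy)=s^\beta\mathcal M(y)$. For any chart and any $s<1$, (7) gives
$$\mathcal M(y)\subset\mathcal M_c(y)\subset\mathcal M(y/s)=s^{-\beta}\mathcal M(y).$$
Hence $\mathcal M_c=\mathcal M$, and by Lemma 8(a) all subsequential drifts are isomorphic. Lemma 10, Proposition 11 and (C1) now give (1), the convergence of the Gram matrices, and the convergence of moments, along the whole sequence.

For each $y>0$, the largest measure of a set in $\{c\le y\}$ is $y^\beta$. Let $E_y$ attain it. By Lemma 7(b), $\lambda(T)$ is not a.s. zero. This proves (i).

Suppose $\beta>0$. Then $c(E_y)=y$, so $c(T)$ has support $[0,\infty)$ by Lemma 7(b). Also, $c$ vanishes only at $\emptyset$. If $T=\emptyset$, the standard normal variables $W(E_y)/y^{\beta/2}$ are all at least $-y^{1-\beta/2}$. Their correlation at levels $y'<y$ lies between $0$ and $(y'/y)^{\beta/2}$. Taking the levels $q,q^2,\dots,q^k$ and letting $q\downarrow0$ gives $\mathbb P(T=\emptyset)\le2^{-k}$ for every $k$. So $c(T)>0$ a.s.

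*(i) implies (ii).* Let $\delta_n$ be as in (i). Then $\rho(\hat h_n,h^*)=O_{\mathbb P}(\delta_n)$.

We begin with a peeling bound. Let $u,D\ge1/n$ and $0<\theta\le1$, and suppose that $\omega(2^ju)\le4^jD$ for all $j\ge0$. Then
$$|\Delta_n(h)|\le\tfrac12\max(u,\mathcal E(h))\quad\text{for all $h$ with }\rho(h,h^*)\le\theta D,\tag{9}$$
outside an event of probability at most $Cu^{-1}\sqrt{D/n}\,(\theta+1/(nD))^{1/4}$. To see this, apply Lemma 9 with $(z,D,\eta)$ replaced by $(2^ju,4^jD,4^{-j}\theta)$. Then use Markov's inequality at level $2^{j-2}u$ and sum over $j$.

*Step 1: an upper bound for $\omega$.* We claim that for each $M>0$ there is $R_M\ge1$ such that, for all large $n$,
$$\omega(z)\le nz^2/M,\qquad z\ge R_Mz_n.\tag{10}$$
Otherwise $s_n:=\sup\{z:\omega(z)>nz^2/M\}$ satisfies $s_n/z_n\to\infty$ along a subsequence. This supremum is finite because $\omega\le1$. Choose $u\in(s_n/2,s_n]$ with $\omega(u)>nu^2/M$, and put $D=4nu^2/M$. Then $\omega(2^ju)\le\omega(2^{j+1}u)\le4^jD$, and $D/\delta_n\to\infty$. Using (9) with $\theta=\sqrt{\delta_n/D}$, we find that $\mathcal E_n(\hat h_n)\ge-u/2$ with probability tending to one.

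On the other hand, some $h_n\in S(u)$ has $D/4<\rho(h_n,h^*)\le D$. The mean of $\mathcal E_n(h_n)$ is at most $u$. Its variance is at least $(D/4-u^2)/n\sim u^2/M$. Since $nD\to\infty$, the central limit theorem shows that $\mathbb P(\mathcal E_n(h_n)<-u)$ stays away from zero. This contradicts the definition of $\hat h_n$.

*Step 2: a lower bound for $\omega$.* For $y\ge R_1$, use (9) with $u=yz_n$, $D=y^2\delta_n$ and $\theta=1/y$. Since $\mathcal E_n(\hat h_n)\le0$,
$$\mathbb P(\mathcal E(\hat h_n)>yz_n)\le\mathbb P(\rho(\hat h_n,h^*)>y\delta_n)+Cy^{-1/4}+o(1).$$
So $\mathcal E(\hat h_n)=O_{\mathbb P}(z_n)$. The limit of $\rho(\hat h_n,h^*)/\delta_n$ is not a.s. zero. Hence there are $y_0,b_0>0$ such that, for all large $n$,
$$\omega(y_0z_n)\ge b_0nz_n^2.\tag{11}$$

*Step 3: admissibility.* Take $M=4y_0^2/b_0$ and $m=n\pm1$. If $y_0z_m\ge R_Mz_n$, then (10) and (11) give $m\le n/4$, which is false. So $z_{n+1}/z_n$ is bounded away from zero and infinity.

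Every small $z$ therefore lies in $[y_0z_n,Cz_n]$ for some large $n$. For that $n$, (11) gives $\omega(z)\ge b_1nz^2$, with a fixed $b_1>0$. Apply (10) with $M=2/b_1$, and put $R=\max(2,R_M/y_0)$. We obtain
$$\omega(Rz)\le\tfrac12R^2\omega(z)\quad\text{for all small }z.$$
Define $\tau$ by $R^\tau=2$. Iteration gives $\omega(yz)\le Cy^{2-\tau}\omega(z)$ for $y\ge1$, as long as $yz$ is small. As $0<\omega\le1$, this extends to all $y\ge1$. Together with $\omega(z_n)\le R_1^2\delta_n$, it proves (6).

*Step 4: convergence of the risk.* By Proposition 11, the minimizers of all subsequential drifts have the same Gram law, namely the limit in (i). By Lemma 8(b), these drifts are isomorphic. By Lemma 10, (7) then holds along the whole sequence, for any one of them.

Take $k=1$ in (7). Then $\omega(yz_n)/\delta_n\to\chi(y):=\max\mathcal M_c(y)$ at the continuity points of the monotone function $\chi$. For large $y$, we have $0<\chi(y)\le Cy^{2-\tau}$. Suppose $z_{n+1}/z_n\to s$ along a subsequence. Then $\delta_{n+1}/\delta_n\to s^2$, and so $\chi(sy)=s^2\chi(y)$ outside a countable set of $y$. This is compatible with the bounds on $\chi$ only if $s=1$. Thus $z_{n+1}/z_n\to1$ and $\delta_{n+1}/\delta_n\to1$.

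We now use Lemma 3 in Section VIII.8 of Feller (1971). It states that a monotone $\omega$ is regularly varying if $z_n\to0$, $\delta_{n+1}/\delta_n\to1$, and $\omega(yz_n)/\delta_n$ converges on a dense set to a limit that is finite and positive on an interval. The limit is then $\chi(y)=\kappa y^\beta$ with $\kappa>0$. In particular $\omega(z_n)/z_n\sim\kappa\sqrt{n\delta_n}\to\infty$. Since $z_{n+1}/z_n\to1$, this gives $\omega(z)/z\to\infty$.

Fix $y\in(0,\infty)^k$. The increasing family of compact sets $s\mapsto\mathcal M_c(sy)$ has at most countably many discontinuities. Let $s$ be a continuity point. As $z\downarrow0$, choose $n=n(z)$ with $z/z_n\to s$. By (7) and monotonicity,
$$\mathcal G(zy)/\omega(z)\to\mathcal M_c(sy)/\chi(s).$$
This proves (ii).

Finally, $z_n^2/\omega(z_n)\sim1/(\kappa n)$. By regular variation, this determines $z_n$, and hence $\delta_n$, up to an asymptotically constant factor. ■

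**Proof of Theorem 3** Assumption B implies $\omega(z)\to0$, and (A1) with $w=\omega$. Let $\lambda$ be the product of $\nu$ and Lebesgue measure, and put
$$\Lambda(t):=\{(u,v):\ v\text{ lies between }0\text{ and }t^T\xi(u)\}.$$
Then $\lambda(\Lambda(t)\triangle\Lambda(s))=\|t-s\|$. We identify $t$ with $\Lambda(t)$, and $B(t)$ with $W(\Lambda(t))$.

Let $\delta_n$ be admissible. Index $\mathcal H$ by its parameters, and put $\iota_nh_a:=\Lambda((a-a^*)/\delta_n)$. Property (C1) follows from (2). For each $y$, the sets $K(yz_n)/\delta_n$ are uniformly bounded. So every subsequence has a further one along which they converge, for all rational $y>0$, to compact sets $K_y$. With $c(t):=\inf\{y:t\in K_y\}$, and $c=\infty$ off the range of $\Lambda$, we obtain a chart.

Assume (i). By (2), condition (i) of Theorem 2 holds. The proof of that theorem shows that $\delta_n$ is admissible, that $z_{n+1}/z_n\to1$, and that $\omega$ has the required properties. By Proposition 11 and Lemma 7(c), all the charts just constructed have the same $c$. Hence $K(yz_n)/\delta_n\to\{c\le y\}$ at each continuity point of $y\mapsto\{c\le y\}$. As in Step 4, it follows that $K(z)/\omega(z)$ converges.

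Assume (ii). The sequence $\delta_n=nz_n^2$ is admissible, as before, and $K(yz_n)/\delta_n\to y^\beta K$ for every $y>0$. So we have a chart along the whole sequence, and Proposition 11 gives the stated limit. Since $K$ has radius one, the limit is not a.s. zero, by Lemma 7(b). By Lemma 7(c), its law determines $c$, and hence $\beta$ and $K$.

For $s\in(0,1)$, we can choose $z'<z$ with $\omega(z')/\omega(z)\to s$ as $z\downarrow0$. If $\beta>0$, take $z'=s^{1/\beta}z$. If $\beta=0$, take the first $z'=2^{-j}z$ at which the ratio falls below $s$. From $K(z')\subset K(z)$ we get $sK\subset K$. So $K$ is star-shaped. ■

**Proof of Theorem 5** Put $\beta=\alpha/(1+\alpha)$ and $N_t=\{|2F_0-1|\le t\}$. Here $\mathcal E(h)=\int_{A_h}|2F_0-1|\,dG$, so $G(A_h\setminus N_t)\le z/t$ for $h\in S(z)$. Taking $t=z^{1-\beta}$ and using (3) gives
$$\omega(z)\le w(z):=C_0\min(z,1)^\beta$$
for some $C_0\ge1$.

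Next take $t=4z^{1-\beta}/\eta$. Then $G(A_h\setminus N_t)\le\eta z^\beta/4$ on $S(z)$, and $G(N_t)\le C\eta^{-\alpha}z^\beta$. By (F1) and the VC covering bound, the traces on $N_t$ are covered by $(C/\eta)^C$ balls of radius $\eta z^\beta/2$. So (A2) holds for $w$, with $\gamma=1-\beta$. The sequence $\delta_n=z_n^\beta$, with $z_n=n^{-(1+\alpha)/(2+\alpha)}$, is admissible.

We show that all subsequential drifts are isomorphic. Fix $\eta\in(0,1/2)$. Approximating the continuous factors by polynomials, we find subanalytic functions within a factor $1\pm\eta$ of $g$ and of $|2F_0-1|g$. Use them in place of these two functions to define $\Gamma^\eta$, $\mathcal E^\eta$ and $\mathcal G^\eta$. Then $\mathcal E^\eta$ and the entries of $\Gamma^\eta$ are within a factor $1\pm\eta$ of the true values. By (F2) and (F3), for each matrix $M$ and each $y$, the limit
$$\lim_{z\downarrow0}\ \mathrm{dist}\big(M,\ \mathcal G^\eta((1+\eta)^2zy)/z^\beta\big)\tag{12}$$
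exists. Distances between matrices are taken in the maximum norm $|\cdot|$.

Let $c$ and $\tilde c$ be the drifts of two subsequences, and let $M\in\mathcal M_c(y)$. By (7) along the first subsequence, the limit (12) is at most $\eta|M|$. Evaluating it along the second and using (7) again, we get
$$\mathrm{dist}\Big(M,\ \mathcal M_{\tilde c}\Big(\frac{(1+\eta)^2}{1-\eta}\,y\Big)\Big)\le C\eta|M|.$$
Letting $\eta\downarrow0$ gives $M\in\mathcal M_{\tilde c}(y)$, by compactness. By symmetry and Lemma 8(a), the drifts are isomorphic. Lemma 10 and Proposition 11 now give the convergence in distribution and of the moments. They also give the convergence of the Gram matrices.

If $c$ is finite only at $\emptyset$, the limit is zero. In that case (7) and $z_{n+1}/z_n\to1$ give $\omega(z)=o(z^\beta)$. Otherwise they give $\omega(z)\ge z^\beta/C$ for small $z$. Then Assumption A holds with $w=\omega$, and condition (i) of Theorem 2 holds by Lemma 7(b). The index of $\omega$ must be $\beta$, and Theorem 2 gives the remaining assertions. ■

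## References

P. Berthet and J. H. J. Einmahl. Cube root weak convergence of empirical estimators of a density level set. *Ann. Statist.*, 50, 2022.

N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 42:1564–1597, 2014.

R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.*, 156:311–348, 2011.

G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 44:884–888, 2000.

M. Drton. Likelihood ratio tests and singularities. *Ann. Statist.*, 37:979–1012, 2009.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

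M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.

V. J. Hotz and R. A. Miller. Conditional choice probabilities and the estimation of dynamic models. *Rev. Econom. Stud.*, 60:497–529, 1993.

J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 18:191–219, 1990.

V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, 34:2593–2656, 2006.

M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 45:377–384, 1992.

S. Mallick, S. Sarkar, and A. K. Kuchibhotla. Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058, 2023.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34:2326–2366, 2006.

L. Mohammadi and S. van de Geer. Asymptotics in empirical risk minimization. *J. Mach. Learn. Res.*, 6:2027–2047, 2005.

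H. D. Nguyen, J. Westerhout, and X. Guo. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153, 2026.

N. V. Smirnov. Limit distributions for the terms of a variational series. *Amer. Math. Soc. Transl.*, 67, 1952.

A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 32:135–166, 2004.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85:19–56, 1994.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
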